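# Flat conditional modes in the single functional index model: a sharp threshold for elliptical curves and optimal rates under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A conditional mode has order $j$ if the first derivative of the conditional density that does not vanish there is the $j$-th. The known rates for such a mode are $j$-th roots of the rates for the density. We study the case where the order is $j$ for every index in an infinite-dimensional set. The covariate is a Gaussian curve of infinite rank multiplied by an independent scale $\sigma$, which takes $k\le\infty$ values and satisfies $\mathbb E\sigma^{-2}<\infty$. If $j>2k$, the mode cannot depend on the curve, provided that either the index set is open for the covariance norm, or it is convex and the conditional law is smooth in the curve. If $j\le 2k$, we construct a smooth model with a moving mode of order $j$ for every index off a hyperplane. Over an open cone of indices, for censored lifetimes with smoothness $b>j$ and a mode of order $j$ at every curve, the uniform minimax risk has exact order $n^{-(b-j+1)/(2b+1)}$ if $j>2k$, and does not tend to zero if $j\le2k$.

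**Key-Words:**

- *Conditional mode; Elliptical process; Functional single index; Minimax rate; Random censorship.*

**AMS Subject Classification:**

- 62G05, 62G20, 62N02, 62R10.

## 1. Introduction

The conditional mode is a standard predictor of a scalar response from a curve. Its estimation depends on how flat the conditional density is at its peak. Flatness is usually measured by the order $j$ of the first derivative that does not vanish there, as in Vieu [14]. For functional covariates, Ferraty *et al.* [7] bounded the error of the kernel mode by the $j$-th root of the error of the kernel density. Uniform rates were studied by Ferraty *et al.* [6], and $L^p$ rates by Dabo-Niang and Laksaci [5]. For censored responses, see Khardani *et al.* [10].

Optimal rates are known when there is no covariate. For a univariate density of smoothness $b$ and $j=2$, the minimax rate is $n^{-(b-1)/(2b+1)}$ (Tsybakov [12]). If one only knows that the density falls like $|t-M|^j$ near its mode $M$, it is $n^{-1/(2j+1)}$ up to logarithms (Arias-Castro *et al.* [1]).

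The single functional index model of Ferraty *et al.* [8] replaces the curve $X$ by a projection $\langle X,\theta\rangle$. Attaoui *et al.* [2] estimated the conditional density and mode in this model. Kadiri *et al.* [9] treated censored data, uniformly over a set $\Theta_{\mathcal H}$ of candidate indices. Their Corollary 3.1 states that

$$\sup_{x\in\mathcal S_{\mathcal H}}|\widehat M_\theta(x)-M_\theta(x)|^j=\mathcal O\big(h_K^{b_1}+h_H^{b_2}\big)+\mathcal O_{a.co.}\left(\sqrt{\frac{\log d_n^{\mathcal S_{\mathcal H}}+\log d_n^{\Theta_{\mathcal H}}}{nh_H\phi(h_K)}}\right),\tag{1.1}$$

where $h_K,h_H$ are bandwidths, $\phi$ is a small ball function and the $d_n$ are covering numbers. To use (1.1) at whichever index the data select, its flatness hypothesis must hold throughout $\Theta_{\mathcal H}$. This is a constraint, because the conditional densities for the different indices all come from one joint law. To our knowledge, its consequences have not been studied.

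The purpose of this work is to find them for elliptical curves, and to deduce how far (1.1) can then be improved. The answer depends on the number $k$ of values of the scale of the curve. Gaussian curves have $k=1$ and Student curves have $k=\infty$.

- If $j>2k$ and the index set is infinite-dimensional in the sense of (B3) below, the mode does not depend on the curve (Theorem 2.1). For $b>j$, the root, the small ball function and both entropies can then be removed from (1.1) (Theorem 3.1).
- If $j\le2k$, there is a smooth model in which the mode has order $j$ and moves with the curve, for every index off a hyperplane (Theorem 2.2).
- Over an open cone of indices, the same threshold separates an exact polynomial minimax rate from the impossibility of uniformly consistent estimation (Theorem 3.2). Contrary to what (1.1) suggests, it is the flatter modes that can be estimated.

These results do not concern the case where flatness is assumed at one known index only. The proof of Theorem 2.1 perturbs the index along an orthonormal sequence, which is the idea behind the Laplacian of Lévy [11].

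Section 2 establishes the threshold and Section 3 gives the rates. Section 4 treats $d$-dimensional index sets, where a sign condition gives a sharp bound of order $1/d$ on the variance of a flat mode for Gaussian curves. The technical lemmas are proved in Section 5.

### 1.1. The functional framework

Let $\mathcal H$ be a separable infinite-dimensional Hilbert space. Except in Theorem 4.1(i), we assume that

$$X=\sigma W,$$

where $W$ is centred Gaussian with injective covariance operator $\Gamma$, and $\sigma>0$ is independent of $W$ with $\mathbb E\sigma^{-2}<\infty$. Centred elliptical processes of infinite rank are scale mixtures of Gaussian processes (Boente *et al.* [4]). Let $k\in\{1,2,\dots,\infty\}$ be the number of points in the support of $\sigma$. Put

$$[\theta,\theta']=\langle\Gamma\theta,\theta'\rangle,\qquad\|\theta\|_\Gamma=[\theta,\theta]^{1/2}.$$

The words *unit* and *orthonormal* refer to this scalar product. For an orthonormal sequence $(v_\nu)$, the averages of $\langle X,v_\nu\rangle^2$ converge to $\sigma^2$, so $\sigma$ is a measurable function of $X$. We write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. For $\theta\ne0$, the density $p_\theta$ of $\langle X,\theta\rangle$ is positive and Lipschitz.

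The lifetime $T$ has conditional density $g(t\mid X)$ given $X$, and conditional density $f_\theta(t\mid u)$ given $\langle X,\theta\rangle=u$. The function $f(\theta,t,x)$ of [9] is $f_\theta(t\mid\langle x,\theta\rangle)$. Modes are sought in a compact interval, which we fix as $\mathcal S_{\mathbb R}=[1,2]$.

A function $F$ has a *mode of order $j$* if it has a unique maximizer $M$ on $\mathcal S_{\mathbb R}$, this maximizer is interior, and

$$F'(M)=\dots=F^{(j-1)}(M)=0,\qquad F^{(j)}(M)\ne0 .$$

These are hypotheses (H6)–(H7) of [9] for an interior mode. They force $j$ to be even, which we assume throughout, and $F^{(j)}(M)<0$. The mode of $f_\theta(\cdot\mid u)$ is denoted by $M_\theta(u)$.

## 2. Flat modes over a set of indices

Let $\Theta_{\mathcal H}\subset\mathcal H\setminus\{0\}$, let $\mathcal S_{\mathcal H}\subset\mathcal H$ be connected, and let $\|\cdot\|_b$ be the Hölder norm of order $b$ on $\mathbb R$. We use the following hypotheses.

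**(B1)** For some $b>j$ and $L<\infty$, $\|g(\cdot\mid x)\|_b\le L$ for all $x$.

**(B2)** For every $\theta\in\Theta_{\mathcal H}$, $f_\theta(t\mid u)$ is continuous in $(t,u)$, and $f_\theta(\cdot\mid\langle x,\theta\rangle)$ has a mode of order $j$ for every $x\in\mathcal S_{\mathcal H}$.

**(B3)** At least one of the following holds.

- (a) $\Theta_{\mathcal H}$ is open for $\|\cdot\|_\Gamma$.
- (b) $\Theta_{\mathcal H}$ is convex and spans an infinite-dimensional space, and the model is *smooth*. This means that $g(t\mid X)=g_\sigma(t,X)$, where each $g_\sigma$ is of class $C^j$ on $\mathbb R\times\mathcal H$ with derivatives bounded by a polynomial in $\|x\|$.

• **Comments on the hypotheses**

The continuity in (B2) plays the role of the Hölder condition of [9]. Case (a) needs no further regularity in the curve. Case (b) allows compact index sets of very small entropy, such as those required for (1.1). We shall often use the fact that balls for $\|\cdot\|_b$ are relatively compact in $C^j(\mathcal S_{\mathbb R})$. In particular, (B1) and (B2) make $u\mapsto f_\theta(\cdot\mid u)$ continuous with values in $C^j(\mathcal S_{\mathbb R})$.

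### 2.1. Rigidity when $j>2k$

**Theorem 2.1.** *Under (B1)–(B3), if $j>2k$, then for every $\theta\in\Theta_{\mathcal H}$ the function $x\mapsto M_\theta(\langle x,\theta\rangle)$ is constant on $\mathcal S_{\mathcal H}$. If $\mathcal S_{\mathcal H}=\mathcal H$, the constant is the maximizer on $\mathcal S_{\mathbb R}$ of the density of $T$, and so it does not depend on $\theta$ either.*

**Proof of Theorem 2.1:** Since $f_{\lambda\theta}(t\mid\lambda u)=f_\theta(t\mid u)$, we may replace $\Theta_{\mathcal H}$ by the set of its positive multiples and take $\theta$ to be a unit vector. Fix $x_1,x_2\in\mathcal S_{\mathcal H}$ such that $I=(\langle x_1,\theta\rangle,\langle x_2,\theta\rangle)$ is not empty. By connectedness and uniqueness of the maximizer, $M_\theta$ is defined and continuous on $\bar I$. We must show that it is constant on $I$.

Let $\sigma_1,\dots,\sigma_k$ be the values of $\sigma$. The element $W^\perp=W-\langle W,\theta\rangle\Gamma\theta$ is independent of $\langle W,\theta\rangle$. Define the random functions

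$$r_i(u,t)=\mathbb P(\sigma=\sigma_i)\,\varphi_{\sigma_i}(u)\,g\big(t\mid u\Gamma\theta+\sigma_iW^\perp\big),$$

using $g_{\sigma_i}$ in place of $g$ when the model is smooth. If $[w,\theta]=0$, then $\langle W,w\rangle=\langle W^\perp,w\rangle$. Conditioning on $(\sigma,W^\perp)$ therefore gives the joint density of $(\langle X,\theta+w\rangle,T)$:

$$p_{\theta+w}(u)f_{\theta+w}(t\mid u)=\sum_{i=1}^k\mathbb E\,r_i\big(u-\sigma_i\langle W,w\rangle,t\big)\quad\text{for a.e. }(u,t).\tag{2.1}$$

The first assertion follows from (2.1) through the three lemmas below. For the second, if $M_\theta\equiv m$ on $\mathbb R$, then $m$ is the unique maximizer on $\mathcal S_{\mathbb R}$ of $\int p_\theta(u)f_\theta(\cdot\mid u)\,du$, the density of $T$. □

**Lemma 2.1.** *Let $F(y,t)$ be of class $C^j$ on an open subset of $\mathbb R^p\times\mathbb R$, and let $N$ be a $C^1$ function whose graph lies in that set. Suppose that $\partial_t^\ell F(y,N(y))=0$ for $1\le\ell<j$ and all $y$ in an open set $O$. Then, for $y\in\bar O$ in the domain of $N$, we have at $(y,N(y))$*

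$$\partial_y^\alpha\partial_t^\ell F=(-\nabla N)^\alpha\,\partial_t^{|\alpha|+\ell}F\qquad(\ell\ge1,\ |\alpha|+\ell\le j).\tag{2.2}$$

*In particular, the left side vanishes when $|\alpha|+\ell<j$.*

**Lemma 2.2.** *Under (B1), (B2) and (B3)(b), if $j>2k$, then $M_\theta$ is constant on $I$.*

**Lemma 2.3.** *Under (B1), (B2) and (B3)(a), if $j>2k$, then $M_\theta$ is constant on $I$.*

### 2.2. Moving modes when $j\le2k$

All our examples are built in the same way. Fix a $C^\infty$ function $\beta$ with values in $[0,1]$, supported in $[0,3]$ and equal to $1$ on $\mathcal S_{\mathbb R}$. Fix also a $C^\infty$ probability density $\beta_*\le1/10$ with compact support in $[4,\infty)$. Given a function $\chi(t,X)$ and $\eta>0$ with $|\eta\chi|\le1/20$ for $t\in[0,3]$, put

$$g(t\mid X)=\beta(t)\Big(\frac14+\eta\chi(t,X)\Big)+\omega(X)\beta_*(t),\tag{2.3}$$

where $\omega(X)$ makes the integral equal to one. Then $1/10\le\omega\le1$. Hence $\mathbb P(T>3)\ge1/10$, and the ratio of any two densities of the form (2.3) is at most $10$. On $\mathcal S_{\mathbb R}$,

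$$f_\theta(t\mid u)=\tfrac14+\eta\,\mathbb E\big[\chi(t,X)\mid\langle X,\theta\rangle=u\big].$$

**Theorem 2.2.** *Let $j\le2k$ and let $\vartheta$ be a unit vector. There is a smooth model of the form (2.3), satisfying (B1) for every $b$, with the following property. For every $\theta$ with $[\theta,\vartheta]\ne0$, $f_\theta$ is locally Lipschitz in $(t,u)$, and for every $u\in\mathbb R$ the density $f_\theta(\cdot\mid u)$ has a mode of order $j$ at*

$$M_\theta(u)=\frac32+\frac1\pi\arctan\frac{u}{[\theta,\vartheta]}.\tag{2.4}$$

The half-space $\{\theta:[\theta,\vartheta]>0\}$ satisfies both cases of (B3) for this model. So the condition $j>2k$ in Theorem 2.1 is sharp for every covariate considered here. The construction uses the following weight.

**Lemma 2.4.** *If $j\le2k$, there is a bounded measurable function $\kappa$ with compact support in $(0,\infty)$ such that the entire function $D(z)=\mathbb E[\kappa(\sigma)e^{-z/\sigma^2}]$ is positive for $z>0$ and vanishes to order exactly $j/2-1$ at $z=0$.*

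**Proof of Theorem 2.2:** Let $U=\langle X,\vartheta\rangle$ and $\psi=\psi(t)=\tan(\pi(t-3/2))$. Define $\chi$ by $\chi(1,X)=0$, by $\partial_t\chi=0$ outside $(1,2)$, and by

$$\partial_t\chi(t,X)=e^{-\psi^4}\,\kappa(\sigma)\,\frac{(U-\psi)\,e^{-(U-\psi)^2/\sigma^2}}{\varphi_\sigma(U)},\qquad1<t<2 .$$

The right side equals

$$\sqrt{2\pi}\,\sigma\kappa(\sigma)(U-\psi)\exp\Big(-\psi^4+\frac{\psi^2}{\sigma^2}-\frac{(U-2\psi)^2}{2\sigma^2}\Big).$$

Since $\psi'=\pi(1+\psi^2)$, each derivative in $(t,U)$ is this exponential times a polynomial in $\psi$ and $U-2\psi$ with bounded coefficients. It is therefore bounded, and it tends to zero uniformly as $t$ tends to $1$ or $2$. So for small $\eta$, (2.3) defines a smooth model satisfying (B1), with $\eta$ and $L$ independent of $\vartheta$.

Rescale $\theta$ so that $[\theta,\vartheta]=1$, and put $s=\|\theta\|_\Gamma^2-1\ge0$. Then $\langle X,\theta\rangle=U+\sigma\sqrt s\,Z$, with $Z$ standard normal and independent of $(\sigma,U)$. The convolution of $y\,e^{-y^2/\sigma^2}$ with the $\mathcal N(0,s\sigma^2)$ law is

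$$(1+2s)^{-3/2}\,y\,\exp\Big(-\frac{y^2}{\sigma^2(1+2s)}\Big).$$

The factor in front does not involve $\sigma$. Given $\sigma$, the density of $U$ is $\varphi_\sigma$, which cancels the denominator of $\partial_t\chi$. Averaging over $\sigma$, we obtain for $1<t<2$

$$p_\theta(u)\,\partial_tf_\theta(t\mid u)=\frac{\eta\,e^{-\psi(t)^4}}{(1+2s)^{3/2}}\;y\,D\Big(\frac{y^2}{1+2s}\Big),\qquad y=u-\psi(t).\tag{2.5}$$

By Lemma 2.4, this has the sign of $y$, and it vanishes at $y=0$ to order exactly $1+2(j/2-1)=j-1$. Since $\psi$ is an increasing diffeomorphism from $(1,2)$ onto $\mathbb R$, there is a mode of order $j$ at $\psi^{-1}(u)$. Undoing the rescaling gives (2.4). The Lipschitz property follows from (2.3), (2.5) and the same property of $p_\theta$. □

## 3. Uniform rates of convergence and their optimality

We observe $n$ independent copies $(X_i,Y_i,\delta_i)$ of $(X,\min(T,C),\mathbf 1_{T\le C})$, under the following hypothesis.

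**(B4)** $C$ is independent of $(X,T)$, its survival function $\bar G$ is continuous, and $\mathbb P(Y>3)>0$.

Let $\bar G_n$ be the Kaplan–Meier estimator of $\bar G$. Let $H$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil b\rceil$. For an index $\theta$, an interval $I$ and $h=n^{-1/(2b+1)}$, put

$$\widehat q(t)=\frac1{nh}\sum_{i=1}^n\frac{\delta_i\,\mathbf 1\{\langle X_i,\theta\rangle\in I\}}{\bar G_n(Y_i)}\,H\Big(\frac{t-Y_i}h\Big),$$

with $0/0=0$. This estimates $q(t)=\int_Ip_\theta(u)f_\theta(t\mid u)\,du$. The window $I$ does not shrink with $n$.

Let $\widetilde M$ maximize $\widehat q$ on $\mathcal S_{\mathbb R}$, and let

$$\widehat M\ \text{ minimize }\ |\widehat q^{\,(j-1)}(t)|\ \text{ over }\ |t-\widetilde M|\le1/\log n,$$

taking the smallest solution each time. The second step uses the classical fact that a multiple root of a function is a simple root of one of its derivatives.

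**Theorem 3.1.** *Assume (B1)–(B4) and $j>2k$. Let $\theta\in\Theta_{\mathcal H}$ be such that the interval $I=\{\langle x,\theta\rangle:x\in\mathcal S_{\mathcal H}\}$ is not a point. Then*

$$\sup_{x\in\mathcal S_{\mathcal H}}\big|\widehat M-M_\theta(\langle x,\theta\rangle)\big|=\mathcal O_{a.co.}\Big(n^{-\frac{b-j+1}{2b+1}}\sqrt{\log n}\Big).$$

**Remark 3.1.** Even if $b_2$ is replaced by $b$ and all the terms due to the covariate are ignored, (1.1) gives only the exponent $b/(j(2b+1))$, which is less than $1/(2j)$. The exponent in Theorem 3.1 is larger for every $b>j$, and it tends to $1/2$ as $b\to\infty$.

We now take the supremum over the index as well. Fix a unit vector $\theta_0$, and consider the cone

$$\Theta_*=\{\theta:[\theta,\theta_0]>0.8\,\|\theta\|_\Gamma\}.$$

The set $\Theta_*^1$ of its unit vectors is not totally bounded, so entropy bounds say nothing about it. Fix the law of $X$ and a continuous $\bar G$ with $\bar G(3)>0$. Let $\mathcal P_j(b,L,c)$ be the class of models such that:

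- (B1) and (B4) hold, and $\mathbb P(T>3)\ge1/10$;
- (B2) holds with $\Theta_{\mathcal H}=\Theta_*$ and $\mathcal S_{\mathcal H}=\mathcal H$;
- for $\theta\in\Theta_*^1$, $|u|\le1$ and $t\in\mathcal S_{\mathbb R}$,
$$f_\theta(M_\theta(u)\mid u)-f_\theta(t\mid u)\ge c\,|t-M_\theta(u)|^j.\tag{3.1}$$

The minimax risk over all estimators $M^*_\theta(u)$ is

$$\mathcal R_n=\inf_{M^*}\ \sup_{\mathcal P_j(b,L,c)}\mathbb E\sup_{\theta\in\Theta^1_*}\ \sup_{|u|\le1}\big|M^*_\theta(u)-M_\theta(u)\big|.$$

**Theorem 3.2.** *Let $b>j$. Let $L$ be large enough and $c>0$ small enough, depending on $j$, $b$ and the law of $\sigma$.*

*(i) If $j>2k$, then $\mathcal R_n\asymp n^{-(b-j+1)/(2b+1)}$ as $n\to\infty$.*

*(ii) If $j\le2k$, then $\mathcal R_n\ge1/100$ for every $n$.*

**Proof of Theorems 3.1 and 3.2:** In Theorem 3.1, all the densities $f_\theta(\cdot\mid u)$, $u\in I$, have the same mode $m$ by Theorem 2.1. Hence $q$ has a mode of order $j$ at $m$, and $\|q\|_b\le L$. Taylor's formula and compactness give $q(m)-q(t)\ge c'|t-m|^j$ on $\mathcal S_{\mathbb R}$ for some $c'>0$. So Lemma 3.1 below applies.

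In Theorem 3.2(i), the cone $\Theta_*$ satisfies (B3)(a). Theorem 2.1 gives $M_\theta(u)=m$ for all $\theta\in\Theta_*$ and all $u$. We estimate this number by $\widehat M$, computed with $\theta_0$ and $I=[-1,1]$. By (3.1), Lemma 3.1 applies over the whole class with $c'=c\,\mathbb P(|\langle X,\theta_0\rangle|\le1)$. The lower bounds are Lemmas 3.2 and 3.3. □

**Lemma 3.1.** *Assume (B4) and $\|q\|_b\le L$ with $b>j$. Suppose that $q$ has a mode of order $j$ at $m$, and that $q(m)-q(t)\ge c'|t-m|^j$ on $\mathcal S_{\mathbb R}$. Then*

$$\mathbb E|\widehat M-m|=\mathcal O(h^{b-j+1}),\qquad|\widehat M-m|=\mathcal O_{a.co.}\big(h^{b-j+1}\sqrt{\log n}\big).$$

*The constants depend only on $j,b,L,c',H$ and a lower bound for $\mathbb P(Y>3)$.*

**Lemma 3.2.** *For $b,L,c$ as in Theorem 3.2, $\liminf_n n^{(b-j+1)/(2b+1)}\mathcal R_n>0$.*

**Lemma 3.3.** *For $b,L,c$ as in Theorem 3.2 and $j\le2k$, $\mathcal R_n\ge1/100$ for every $n$.*

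## 4. Finite-dimensional sets of indices

In practice the index is often sought in a space of finite dimension $d$. A flat mode can then move, even for Gaussian curves. If the $j$-th derivative stays away from zero on $\mathcal S_{\mathbb R}$, we can say by how much.

**Theorem 4.1.** *Let $j\ge4$.*

*(i) Let $X$ be any random element of $\mathcal H$, and assume (B1). Suppose that $\Theta_{\mathcal H}$ contains $\theta_1,\dots,\theta_d$ for which the $\langle X,\theta_a\rangle$ are independent. Suppose that for every $\theta\in\Theta_{\mathcal H}$, almost surely, $f_\theta(\cdot\mid\langle X,\theta\rangle)$ has a mode of order $j$ and its $j$-th derivative is at most $-c<0$ on $\mathcal S_{\mathbb R}$. Then there is a number $m$ such that*

$$\sup_{\theta\in\Theta_{\mathcal H}}\mathbb E\big(M_\theta(\langle X,\theta\rangle)-m\big)^2\le\frac{L^3}{c^3d}.$$

*(ii) Let $X=W$ and $\Theta_{\mathcal H}=E\setminus\{0\}$, where $E$ is a subspace of dimension $d$. There is a smooth model satisfying (B2) and the assumptions of (i), with $L$ and $c$ independent of $d$, in which*

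$$M_\theta(u)=\frac32+\frac14\sin\frac{u^2}{\sqrt d}$$

*for every unit $\theta\in E$. In particular, $d\operatorname{Var}M_\theta(\langle X,\theta\rangle)\to1/8$ as $d\to\infty$.*

**Proof of Theorem 4.1:** (i) Write $F_\theta=f_\theta(\cdot\mid\langle X,\theta\rangle)$, and write $M_\theta$ for its mode. The density of $T$ is $f_T=\mathbb EF_\theta$ for every $\theta$. Since $F_\theta^{(j-1)}$ is positive at $1$ and negative at $2$, the function $f_T^{(j-1)}$ has a zero $m\in(1,2)$.

The variables $F^{(j-1)}_{\theta_a}(m)$ are the projections of the centred variable $g^{(j-1)}(m\mid X)$ on mutually orthogonal subspaces of $L^2$. By Bessel's inequality, one of them has second moment at most $L^2/d$. As $|F_\theta^{(j-1)}(m)|\ge c|M_\theta-m|$, this value of $a$ satisfies $\mathbb E(M_{\theta_a}-m)^2\le L^2/(c^2d)$.

Because $j\ge4$, both $F_\theta^{(j-2)}$ and $F_\theta^{(j-1)}$ vanish at $M_\theta$. Taylor's formula gives

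$$\frac c2(M_\theta-m)^2\le-F_\theta^{(j-2)}(m)\le\frac L2(M_\theta-m)^2 .$$

The middle term has expectation $-f_T^{(j-2)}(m)$, which does not depend on $\theta$. Hence $c\,\mathbb E(M_\theta-m)^2\le L\,\mathbb E(M_{\theta_a}-m)^2$, which proves (i).

(ii) Let $\xi$ be the standard normal vector formed by the projections of $X$ along an orthonormal basis of $E$. Expand

$$\Big(t-\frac32-\frac14\sin y\Big)^j=\sum_{|a|\le j}P_a(t)e^{\mathrm iay},$$

where the $P_a$ are polynomials. In (2.3), use the real function

$$\chi(t,X)=-\sum_{|a|\le j}P_a(t)\Big(1-\frac{2\mathrm ia}{\sqrt d}\Big)^{(d-1)/2}e^{\mathrm ia|\xi|^2/\sqrt d}.$$

The middle factor has modulus at most $e^{a^2}$, so $\eta$ and $L$ can be chosen independently of $d$.

For a unit $\theta\in E$, given $\langle X,\theta\rangle=u$, the variable $|\xi|^2-u^2$ is chi-squared with $d-1$ degrees of freedom. Its characteristic function cancels the middle factor. So, on $\mathcal S_{\mathbb R}$,

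$$f_\theta(t\mid u)=\frac14-\eta\Big(t-\frac32-\frac14\sin\frac{u^2}{\sqrt d}\Big)^j,$$

and we may take $c=\eta\,j!$. The limit follows by dominated convergence, since the square of a standard normal variable has variance $2$. □

## 5. Proofs of technical lemmas

**Proof of Lemma 2.1:** We argue on $O$, by induction on $|\alpha|$. The case $\alpha=0$ is trivial. Suppose that (2.2) holds for $\alpha$, and let $|\alpha|+1+\ell\le j$. Then $\partial_y^\alpha\partial_t^\ell F(y,N(y))=0$ on $O$. Differentiating in $y_i$ gives

$$\partial_{y_i}\partial_y^\alpha\partial_t^\ell F=-\partial_{y_i}N\;\partial_y^\alpha\partial_t^{\ell+1}F,$$

and the induction hypothesis applies to the right side. The identities extend to $\bar O$ by continuity. □

**Proof of Lemma 2.2:** Let $R(w,u,t)$ be the right side of (2.1). By smoothness and dominated convergence, $R$ is of class $C^j$ when $w$ ranges over a finite-dimensional space. Identity (2.1) then holds for all $(u,t)$ when $\theta+w\in\Theta_{\mathcal H}$.

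Choose $v_1,v_2,\dots$ in the span of $\Theta_{\mathcal H}$ such that $\theta,v_1,v_2,\dots$ is orthonormal. The variables $\xi_\nu=\langle W,v_\nu\rangle$ are independent and standard normal. Fix $u\in I$ and put $m=M_\theta(u)$. All derivatives below are taken at $(0,u,m)$. Put $B=\partial_t^jR\ne0$.

*Step 1: consequences of flatness.* Fix $\nu$. Let $E$ be a space containing $v_\nu$ and spanned by $\theta$ and finitely many other elements of $\Theta_{\mathcal H}$. Let $E_0=\{w\in E:[w,\theta]=0\}$. The convex cone $\Theta_{\mathcal H}\cap E$ spans $E$, so $\theta$ lies in the closure of its interior in $E$. Dividing interior points $\theta'$ near $\theta$ by $[\theta',\theta]$, we see that $0$ lies in the closure of an open set of $w\in E_0$ with $\theta+w\in\Theta_{\mathcal H}$.

Let $N$ be the $C^1$ solution of $\partial_t^{j-1}R(w,u',N(w,u'))=0$ near $(0,u)\in E_0\times\mathbb R$ with $N(0,u)=m$. Take $(w,u')$ close to $(0,u)$ with $\theta+w\in\Theta_{\mathcal H}$. Then $u'$ lies between $\langle x_1,\theta+w\rangle$ and $\langle x_2,\theta+w\rangle$, so $R(w,u',\cdot)$ has a mode of order $j$. This mode is close to $m$, because $m$ is the unique maximizer of $R(0,u,\cdot)$. Hence it equals $N(w,u')$.

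In particular, $M_\theta$ is differentiable at $u$. With $\tau_\nu=\partial_{v_\nu}N(0,u)$, Lemma 2.1 gives

$$\partial_{v_\nu}^a\partial_u^{\mu-a}\partial_t^{j-\mu}R=(-1)^\mu\,\tau_\nu^a\,M_\theta'(u)^{\mu-a}B,\qquad0\le a\le\mu<j.\tag{5.1}$$

*Step 2: the limit $\nu\to\infty$.* By (2.1), the left side of (5.1) is

$$\sum_{i=1}^k(-\sigma_i)^a\,\mathbb E\big[\xi_\nu^a\,\partial_u^\mu\partial_t^{j-\mu}r_i(u,m)\big].$$

The variables $\xi_\nu^a-\mathbb E\xi_1^a$, $\nu\ge1$, are orthogonal and have equal norms. By Bessel's inequality, the last sum converges to

$$\mathbb E\xi_1^a\ \sum_{i=1}^k(-\sigma_i)^a\,\mathbb E\,\partial_u^\mu\partial_t^{j-\mu}r_i(u,m).$$

Taking $a=\mu=1$ shows that $\tau_\nu\to0$.

Now take $\mu=2k$, which is allowed because $2k<j$. Put $e_i=\mathbb E\,\partial_u^{2k}\partial_t^{j-2k}r_i(u,m)$. For $a=2,4,\dots,2k$, the right side of (5.1) tends to zero and $\mathbb E\xi_1^a>0$. Therefore

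$$\sum_{i=1}^k\sigma_i^a\,e_i=0,\qquad a=2,4,\dots,2k.$$

This is a Vandermonde system in the distinct positive numbers $\sigma_i^2$, so every $e_i$ vanishes. The case $a=0$ of (5.1) now reads $0=\sum_ie_i=M_\theta'(u)^{2k}B$. Thus $M_\theta'=0$ on $I$. □

**Proof of Lemma 2.3:** Put $\bar r_i=\mathbb Er_i$. For $s>0$, define

$$R(s,u,t)=\sum_{i=1}^k\int\bar r_i(v,t)\,\varphi_{\sigma_i\sqrt s}(u-v)\,dv.$$

As a function of $(s,u)$ with values in $C^j(\mathcal S_{\mathbb R})$, $R$ is infinitely differentiable, and it is analytic in $u$. Each term solves a heat equation, so

$$\prod_{i=1}^k\Big(\partial_s-\frac{\sigma_i^2}2\partial_u^2\Big)R=0.\tag{5.2}$$

Say that a function has property (F) if its derivatives of orders $1,\dots,j-1$ vanish at one of its maximizers on $\mathcal S_{\mathbb R}$. This property is preserved under limits in $C^j(\mathcal S_{\mathbb R})$.

*Step 1: $R(s,u,\cdot)$ has property (F) for all $u\in I$ and all small $s$.* Choose an orthonormal sequence $(v_\nu)$ with $[v_\nu,\theta]=\langle v_\nu,x_1\rangle=\langle v_\nu,x_2\rangle=0$, and put $\xi_\nu=\langle W,v_\nu\rangle$. For small $s$, all the indices $\theta_\nu=\theta+\sqrt s\,v_\nu$ lie in $\Theta_{\mathcal H}$. They give the same values as $\theta$ to $x_1$ and $x_2$. So $R_\nu(u,\cdot)=p_{\theta_\nu}(u)f_{\theta_\nu}(\cdot\mid u)$ has property (F) for $u\in I$.

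Condition on $\xi_\nu$ in (2.1) and translate the variable $u$. This gives

$$\int_{\mathcal S_{\mathbb R}}\!\int_{\mathbb R}|R_\nu(u,t)-R(s,u,t)|\,du\,dt\le\sum_{i=1}^k\int_{\mathcal S_{\mathbb R}}\!\int_{\mathbb R}\mathbb E\Big|\mathbb E[r_i(v,t)\mid\xi_\nu]-\bar r_i(v,t)\Big|\,dv\,dt.$$

The centred conditional expectations are projections of $r_i(v,t)$ on mutually orthogonal subspaces of $L^2$, so they tend to zero in $L^2$. They are bounded by $2L\varphi_{\sigma_i}(v)$. Hence the right side tends to zero.

Along a subsequence, for almost every $u$, we thus have $R_\nu(u,\cdot)\to R(s,u,\cdot)$ in $L^1(\mathcal S_{\mathbb R})$. Since $p_{\theta_\nu}$ does not depend on $\nu$, (B1) upgrades this to convergence in $C^j(\mathcal S_{\mathbb R})$. So (F) holds for almost every $u\in I$, and then for every $u\in I$ by continuity.

*Step 2: the mode of $R$ is locally constant.* By Lebesgue's differentiation theorem, for almost every $u_0\in I$,

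$$R(s,u_0,\cdot)\to p_\theta(u_0)f_\theta(\cdot\mid u_0)\quad\text{in }C^j(\mathcal S_{\mathbb R})\text{ as }s\downarrow0.$$

Fix such a point and put $m=M_\theta(u_0)$. There are a compact interval $V\subset(1,2)$ around $m$ and $s_0>0$ such that, for $0<s<s_0$:

- Step 1 applies;
- all maximizers of $R(s,u_0,\cdot)$ lie in the interior of $V$;
- $\partial_t^jR(s,u_0,\cdot)<0$ on $V$.

These properties persist on a connected open neighbourhood $O\subset(0,s_0)\times I$ of $(0,s_0)\times\{u_0\}$. On $O$, the maximizer $N(s,u)$ given by (F) is the unique zero of $\partial_t^{j-1}R$ in $V$. It is therefore $C^1$, and Lemma 2.1 applies.

Apply $\partial_t^{j-2k}$ to (5.2) and evaluate at $t=N$. The terms $\partial_s^a\partial_u^{2k-2a}\partial_t^{j-2k}R$ with $a\ge1$ have total order less than $j$, so they vanish. The term with $a=0$ gives $(\partial_uN)^{2k}\partial_t^jR=0$. Thus $\partial_uN=0$ on $O$.

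For $a<k$, Lemma 2.1 also gives $\partial_s^a\partial_t^{j-k}R=0$ at $t=N$. Since $N$ is locally independent of $u$, these identities may be differentiated in $u$ any number of times. So when we apply $\partial_t^{j-k}$ to (5.2) and evaluate at $t=N$, only one term remains:

$$0=\partial_s^k\partial_t^{j-k}R=(-\partial_sN)^k\,\partial_t^jR.$$

Hence $N$ is constant on $O$. Letting $s\downarrow0$ at $u=u_0$ shows that $N=m$.

*Step 3: conclusion.* For $0<s<s_0$, the analytic function $u\mapsto\partial_t^{j-1}R(s,u,m)$ vanishes near $u_0$, and hence everywhere. Letting $s\downarrow0$ gives

$$f_\theta^{(j-1)}\big(M_\theta(u_0)\mid u\big)=0$$

for almost every $u$. This holds for almost every $u_0\in I$, and so by continuity for all $u_0,u\in I$.

Fix $u\in I$. Then $f_\theta^{(j-1)}(\cdot\mid u)$ vanishes on the interval $M_\theta(I)$. This interval contains $M_\theta(u)$, where $f_\theta^{(j)}(\cdot\mid u)\ne0$. So it is a single point. □

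**Proof of Lemma 2.4:** Let $J=j/2\le k$. Choose disjoint compact sets $A_1,\dots,A_J\subset(0,\infty)$, each of positive probability for $\sigma$. Let $\lambda_1,\dots,\lambda_J$ be independent, with $\lambda_i$ distributed as $\sigma^{-2}$ given $\sigma\in A_i$. Put

$$\kappa(y)=\sum_{i=1}^J\frac{\mathbf 1_{A_i}(y)}{\mathbb P(\sigma\in A_i)}\;\mathbb E\prod_{i'\ne i}\big(\lambda_{i'}-y^{-2}\big)^{-1}.$$

This function is bounded, and

$$D(z)=\mathbb E\sum_{i=1}^J\frac{e^{-z\lambda_i}}{\prod_{i'\ne i}(\lambda_{i'}-\lambda_i)}.$$

The sum is $(-1)^{J-1}$ times a divided difference of $\lambda\mapsto e^{-z\lambda}$. By the mean value theorem for divided differences, for $z>0$ it equals $z^{J-1}e^{-z\lambda^*}/(J-1)!$, with $\lambda^*$ in a fixed compact interval. Thus $D(z)>0$, and $D(z)/z^{J-1}\to1/(J-1)!$ as $z\downarrow0$. □

**Proof of Lemma 3.1:** The letter $A$ denotes constants, and $n$ is large. Let $\widetilde q$ be $\widehat q$ with $\bar G$ in place of $\bar G_n$. Since $\mathbb E[\delta\mid X,T]=\bar G(T)$, the mean of $\widetilde q$ is the convolution of $q$ with $h^{-1}H(\cdot/h)$. For $0\le\ell\le j$ and $t\in[1/2,5/2]$, it follows that

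$$|\mathbb E\widetilde q^{\,(\ell)}(t)-q^{(\ell)}(t)|\le Ah^{b-\ell},\qquad\operatorname{Var}\widetilde q^{\,(\ell)}(t)\le\frac A{nh^{2\ell+1}}=Ah^{2(b-\ell)}.\tag{5.3}$$

The terms averaged in $\widetilde q^{\,(\ell)}$ are bounded by $Ah^{-\ell-1}$, with Lipschitz constant $Ah^{-\ell-2}$ in $t$. Apply Bernstein's inequality on a grid of mesh $n^{-1}$. With probability $1-\mathcal O(n^{-2})$, for all $t\in[1/2,5/2]$ and $\ell\le j$,

$$|\widetilde q^{\,(\ell)}(t)-q^{(\ell)}(t)|\le Ah^{b-\ell}\sqrt{\log n},$$

and at most $Anh$ observations contribute to $\widetilde q^{\,(\ell)}(t)$.

We next use the inequality of Bitouzé *et al.* [3], with the roles of $T$ and $C$ exchanged. It states that, for an absolute constant $A_0$ and all $\lambda>0$,

$$\mathbb P\Big(\sqrt n\,\sup_t\,\mathbb P(T>t)\,|\bar G_n(t)-\bar G(t)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+A_0\lambda}.$$

So $\sup_{t\le3}|\bar G_n-\bar G|\le A\sqrt{\log n/n}$ with probability $1-\mathcal O(n^{-2})$. On the intersection $\Omega_n$ of these events,

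$$\sup_{[1/2,5/2]}|\widehat q^{\,(\ell)}-\widetilde q^{\,(\ell)}|\le Ah^{-\ell}\sqrt{\log n/n}\le Ah^{b-\ell}.\tag{5.4}$$

The growth condition gives $q^{(j)}(m)\le-c'j!$. On $\Omega_n$ it also gives $c'|\widetilde M-m|^j\le2\sup_{\mathcal S_{\mathbb R}}|\widehat q-q|$. So $m$ lies in the interval $|t-\widetilde M|\le1/\log n$. Since $b>j$, the Hölder continuity of $q^{(j)}$ and the bounds above give $\widehat q^{\,(j)}\le-c'j!/2$ on this interval. Therefore, on $\Omega_n$,

$$\frac{c'j!}2\,|\widehat M-m|\le|\widehat q^{\,(j-1)}(\widehat M)|+|\widehat q^{\,(j-1)}(m)|\le2\,|\widehat q^{\,(j-1)}(m)|.$$

As $q^{(j-1)}(m)=0$, the almost complete bound follows. The bound in expectation follows from (5.3) and (5.4) at $t=m$, because $\widehat M$ is bounded and $\mathbb P(\Omega_n^c)=\mathcal O(n^{-2})$. □

**Proof of Lemma 3.2:** Let $\Delta=h^{b-j+1}=o(h)$. Let $\zeta$ be a $C^\infty$ function supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. In (2.3), with a common $\eta$, take

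$$\chi_0(t)=-\Big(t-\frac32\Big)^j,\qquad\chi_1(t)=-\Big(t-\frac32-\Delta\,\zeta\Big(\frac{t-3/2}h\Big)\Big)^j .$$

In both models $T$ is independent of $X$. For large $n$, the function raised to the power $j$ in $\chi_1$ has derivative at least $1/2$ and vanishes at $3/2+\Delta$. So the two models have modes of order $j$ at $3/2$ and $3/2+\Delta$, and (3.1) holds for $c\le\eta2^{-j}$.

With $y=(t-3/2)/h$,

$$\chi_1-\chi_0=h^j\big[y^j-(y-h^{b-j}\zeta(y))^j\big]=h^bQ_h(y),$$

where $Q_h$ is supported in $[-1,1]$ and each of its derivatives is bounded uniformly in $h$. Hence $\|\chi_1-\chi_0\|_b$ is bounded, and both models belong to $\mathcal P_j(b,L,c)$.

The two weights $\omega$ differ by $\mathcal O(h^{b+1})$. So the chi-squared divergence between the two laws of $T$ is $\mathcal O(h^{2b+1})=\mathcal O(1/n)$. The Kullback–Leibler divergence between the two samples is then at most a constant $A$, since censoring cannot increase it. By [13, Theorem 2.2], every test between the two models errs with probability at least $e^{-A}/4$ under one of them. Thus $\mathcal R_n\ge e^{-A}\Delta/8$. □

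**Proof of Lemma 3.3:** Let $\theta_0,v_1,v_2,\dots$ be orthonormal, and put $\vartheta_\nu=0.9\,\theta_0+\sqrt{0.19}\,v_\nu\in\Theta_*^1$. Let $P_\nu$ be the law of the sample in the model of Theorem 2.2 with $\vartheta=\vartheta_\nu$.

We first check that these models belong to the class. For $\theta\in\Theta^1_*$,

$$\rho=[\theta,\vartheta_\nu]\ge0.72-0.6\sqrt{0.19}>0.4,$$

so (B2) holds. For $|u|\le1$, the modes (2.4) lie in a fixed compact subset of the interior of a compact interval $V\subset(1,2)$. Apply (2.5) to the index $\theta/\rho$ at the value $u/\rho$, where $s=\rho^{-2}-1$ is bounded. This gives

$$|\partial_tf_\theta(t\mid u)|\ge c_1|t-M_\theta(u)|^{j-1},\qquad t\in V,$$

with $c_1>0$ independent of $\nu$, $\theta$ and $u$. Since $f_\theta(\cdot\mid u)$ is monotone on $\mathcal S_{\mathbb R}$ on each side of its mode, (3.1) follows for small $c$.

By (2.4), $M_{\vartheta_\nu}(1)$ equals $3/2+\pi^{-1}\arctan1$ under $P_\nu$. Under $P_{\nu'}$ with $\nu'\ne\nu$, it equals $3/2+\pi^{-1}\arctan(1/0.81)$. These numbers differ by more than $0.03$.

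Given an estimator, let $\Omega_\nu$ be the event that, for every $\nu''$, $M^*_{\vartheta_{\nu''}}(1)$ is within $1/100$ of the value of $M_{\vartheta_{\nu''}}(1)$ under $P_\nu$. The events $\Omega_\nu$ are pairwise disjoint, so $P_1(\Omega_\nu)\to0$. All the models have the form (2.3), and hence

$$P_\nu(\Omega_\nu)\le10^nP_1(\Omega_\nu)\longrightarrow0\qquad(\nu\to\infty).$$

Outside $\Omega_\nu$, the loss under $P_\nu$ is at least $1/100$. Therefore $\mathcal R_n\ge1/100$. □
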